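# Optimal Transmission Barriers on Graphs Using a Dimension-free Multiway Cheeger Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Sadler, Blum and Bhattacharya slow diffusion between $q$ clusters of a graph by adding resistance to its edges, and use these real-valued barriers in place of cuts. We ask how well the best barrier can perform, and whether it can do much better than a barrier placed on cuts. Let $\partial(S)$ be the weight leaving a vertex set $S$, and let $\Phi_q$ be the minimum of $\sum_j\partial(S_j)^2/|S_j|$ over $q$ disjoint sets. We prove that on every connected graph of total edge weight $m$, the largest relaxation time $1/\lambda_{q-1}$ obtainable with added resistance $M$ lies between $M/\Phi_q$ and $C(M+m)/\Phi_q$. The constant $C$ is absolute. The upper bound comes from a multiway Cheeger inequality that produces exactly $q$ sets with no loss depending on $q$, whereas the inequality for maximum conductance must lose $\sqrt{\log q}$. For graphs with an $\alpha$-realizable partition, we give a semidefinite program that achieves a fraction $1-\alpha$ of the optimum at every budget. The original modal barrier can miss the optimum by a factor of order $n^{1/3}$ on such graphs with $n$ vertices.

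## I. Introduction

Suppose that a quantity diffuses over a network, and that a limited amount of resistance may be added to the edges to keep $q$ regions from mixing. In [1], the resistance added to an edge is proportional to the squared gradient of the first $q$ Laplacian eigenvectors across it. This *modal barrier* requires no explicit partition, and in simulations it outperforms a random rearrangement of the same weights.

We study the optimization problem behind that construction. How slow can a given amount of resistance make the diffusion? Is anything gained by allowing arbitrary real-valued barriers, compared with selecting $q$ clusters and insulating their boundaries?

The answer involves a quantity that [1] introduced to control eigenvector perturbations. The *relative outgoing weight* of a set is its outgoing weight divided by the square root of its size. We show that the sum of its squares over the best $q$ disjoint sets determines the optimal performance up to an absolute constant, once the budget is at least the total edge weight. This holds for every graph and every $q$, with no assumption of a spectral gap.

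### A. Related Work

Higher-order Cheeger inequalities relate the $q$-th smallest normalized Laplacian eigenvalue $\tilde\lambda_{q-1}$ to the conductance of disjoint sets. Lee, Oveis Gharan and Trevisan [2] obtain $q$ sets of conductance $O(q^2)\tilde\lambda_{q-1}^{1/2}$. A constant fraction of that number of sets can be found with conductance $O((\tilde\lambda_{q-1}\log q)^{1/2})$ [2], [3]. Li [4] recently obtained the latter bound for exactly $q$ sets. The noisy hypercube shows that the logarithm is necessary [2].

One could approach our problem by localizing eigenvectors into disjointly supported functions, as in [2]. The same example shows that this step can increase Rayleigh quotients by a factor of order $\log q$. Our proof avoids it.

Bourgain and Gromov [5] estimated the Bernstein numbers of the Sobolev embedding $W^{1,1}\to L^{d/(d-1)}$ on a cube; see [6] for recent extensions. Our main inequality determines the corresponding quantities for total variation and the $\ell_2$ norm on an arbitrary graph.

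In optimal insulation, a fixed amount of material is distributed on the boundary of a body to minimize its first eigenvalue [7]. We borrow from that subject the elimination of the material distribution by Cauchy–Schwarz. Etesami [8] studies slowing consensus by deleting edges and proves hardness results. Convex programs for improving connectivity by reweighting appear in [9].

### B. Contributions and Overview of Paper

The main contribution is a dimension-free multiway Cheeger inequality (Proposition 2) and the resulting characterization of optimal barriers (Proposition 3). We also show that near-optimal barriers can be computed from the first $q$ modes on every graph that is $q$-partitionable in the sense of [1] (Proposition 4).

Section II fixes notation, and Section III gives the characterization. Section IV describes the semidefinite program. Section V restates the characterization in terms of the mass retained by each cluster. Section VI gives examples, including a comparison with the modal barrier, and Section VII concludes. The longer proofs are in the Appendix.

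## II. Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, edge weights $a_e>0$ and total weight $m=\sum_e a_e$. Let $b_e$ be the column of the signed incidence matrix $B$ belonging to $e$. The Laplacian $L=\sum_e a_eb_eb_e^{\mathsf T}$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ and orthonormal eigenvectors, or *modes*, $u_0,\dots,u_{n-1}$. Fix $2\le q\le n$.

For $S\subseteq V$, let $\partial(S)$ be the weight of the edges *leaving* $S$, that is, having exactly one end in $S$. The relative outgoing weight of a nonempty set is
$$h(S)=\partial(S)/\sqrt{|S|}.$$

A *family* is a collection of pairwise disjoint nonempty sets $S_1,\dots,S_N$. It need not cover $V$. For a family we write
$$h_j=h(S_j),\qquad \phi_j=\frac{\partial(S_j)}{|S_j|},\qquad \bar u_j=\frac{\mathbf 1_{S_j}}{\sqrt{|S_j|}},$$
so that $h_j^2=\phi_j\,\partial(S_j)=\phi_j^2|S_j|$.

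For $F:V\to\mathbb R^k$, define
$$\|F\|^2=\sum_v\|F(v)\|^2,\qquad \mathrm{TV}(F)=\sum_{e=uv}a_e\|F(u)-F(v)\|,$$
using the Euclidean norm on $\mathbb R^k$. Writing a function $g\ge0$ as the integral of the indicators of its level sets gives
$$\mathrm{TV}(g)=\int_0^\infty\partial(\{g>s\})\,ds,\qquad \|g\|\le\int_0^\infty|\{g>s\}|^{1/2}\,ds. \tag{1}$$

## III. Cluster-based Characterization of Optimal Barriers

### A. Qualitative Description

Suppose every edge leaving $S$ is slowed by a large factor $x$. A uniform distribution on $S$ then leaks at a rate of about $\partial(S)/(x|S|)$. Holding it for time $T$ calls for $x\approx T\partial(S)/|S|$, at a total cost of about $Th(S)^2$. This suggests that $h(S)^2$ is the price of insulating $S$ for one unit of time, and that these prices add over clusters.

The difficulty is to show that no other design is much cheaper. A barrier can be spread over thick overlapping layers, and its slow modes need not resemble indicator functions.

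### B. Theoretical Foundation

#### 1) Barriers and their cost

**Definition 1** [*Barrier and Budget*]. A *barrier* is a vector $x\in[0,\infty)^E$. It changes the weights to $a_e/(1+x_e)$, and we write $L_x$ for the resulting Laplacian. Its *budget* is $\sum_e a_ex_e$.

For unit weights, the budget is the total added resistance. An integer weight $a_e$ is treated as $a_e$ parallel unit edges. No particular cost function is fixed in [1]. We use this one because it is the analogue of the cost in [7], and because the rule of [1] is linear in it. Indeed, the modal barrier weights $\epsilon_B/(\epsilon_B+\breve r_e)$ correspond to
$$x_e=\breve r_e/\epsilon_B,\qquad \breve r_e=\sum_{l=0}^{q-1}(b_e^{\mathsf T}u_l)^2. \tag{2}$$

**Definition 2** [*Relaxation Time*]. The relaxation time of $x$ is $T(x)=1/\lambda_{q-1}(L_x)$. Its maximum over barriers of budget at most $M$ is $T^*(M)$.

**Definition 3** [*Cluster Cost*]. The *cost* of a family is $\sum_jh_j^2$. The least cost of a family of $N$ sets is $\Phi_N$, with $\Phi_0=0$.

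In the notation of [1], a $q$-partition has cost $q\cdot\mathrm{avgrelout}^2$. Since $G$ is connected, $\Phi_q>0$.

#### 2) Barriers from clusters

**Proposition 1** [*Cluster Barrier*]. *Let $S_1,\dots,S_q$ be a family of cost $\Phi$, and let $M\ge0$. The barrier*
$$x_e=\frac M\Phi\sum_{j:\ e\text{ leaves }S_j}\phi_j \tag{3}$$
*has budget $M$. With $\gamma=M/\Phi+1/\sqrt{2\Phi}$, every $f\in\operatorname{span}(\bar u_1,\dots,\bar u_q)$ satisfies $f^{\mathsf T}L_xf\le\|f\|^2/\gamma$. In particular, $T(x)\ge\gamma$.*

*Proof.* Let $s_e$ be the sum in (3). Then $\sum_ea_es_e=\Phi$, which gives the budget. The sum has at most two terms and $\phi_j\le h_j$, so $s_e\le\sqrt{2\Phi}$. Hence $1+x_e\ge\gamma s_e$.

For $f=\sum_jc_j\bar u_j$, Cauchy–Schwarz gives
$$(b_e^{\mathsf T}f)^2\le s_e\sum_{j:\ e\text{ leaves }S_j}\frac{c_j^2}{\partial(S_j)}.$$
Multiplying by $a_e/(1+x_e)$ and summing gives $f^{\mathsf T}L_xf\le\gamma^{-1}\sum_jc_j^2$. The last claim follows from the Courant–Fischer theorem. ∎

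#### 3) Clusters from barriers

**Proposition 2** [*Dimension-free Multiway Cheeger Inequality*]. *Let $\mathcal U\subseteq\mathbb R^V$ be a subspace of dimension $q$. Suppose that, for every $k$,*
$$\mathrm{TV}(F)\le K\|F\|\quad\text{for all }F=(f_1,\dots,f_k)\text{ with }f_i\in\mathcal U. \tag{4}$$
*Then $\Phi_q\le CK^2$ for an absolute constant $C$. One may take $C=10^{11}$, and $C=1$ when $q=2$.*

*Proof.* See Appendix A. ∎

**Proposition 3** [*Optimal Barriers*]. *For every connected weighted graph, every $2\le q\le n$ and every $M\ge0$,*
$$\frac{M}{\Phi_q}\ \le\ T^*(M)\ \le\ C\,\frac{M+m}{\Phi_q}. \tag{5}$$

*Proof.* The lower bound follows from Proposition 1. For the upper bound, let $x$ have budget at most $M$, and let $\mathcal U$ be spanned by the first $q$ modes of $L_x$. If $F$ has coordinates in $\mathcal U$, then
$$\mathrm{TV}(F)^2\le\Big(\sum_ea_e(1+x_e)\Big)\Big(\sum_{e=uv}\frac{a_e}{1+x_e}\|F(u)-F(v)\|^2\Big)\le\frac{M+m}{T(x)}\|F\|^2.$$
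Apply Proposition 2. ∎

*Remarks on Propositions 2 and 3:*

i. If $M\ge m$, the barrier (3) on a cheapest family is within a factor $2C$ of every other barrier. For $q=2$ it is asymptotically optimal as $M\to\infty$. For $M\ll m$, the two sides of (5) do not match.

ii. We have not optimized $C$. No constant below $2$ works for all $q$. On the complete graph with $q=n$, we have $\Phi_n=n(n-1)^2$, and the uniform barrier has $T(x)=2(M+m)/(n^2(n-1))$.

iii. The reciprocal Bernstein number
$$\beta_q=\min_{\dim\mathcal U=q}\ \max_{0\ne f\in\mathcal U}\frac{\mathrm{TV}(f)}{\|f\|}$$
satisfies $\frac{2}{\pi C}\Phi_q\le\beta_q^2\le\Phi_q$. The upper bound follows from $\mathrm{TV}(\sum c_j\bar u_j)\le\sum|c_j|h_j$. For the lower bound, take an optimal $\mathcal U$ and a standard Gaussian vector $\xi$. Then (4) holds because
$$\mathrm{TV}(F)=\sqrt{\pi/2}\;\mathbb E\,\mathrm{TV}(\langle\xi,F\rangle)\le\sqrt{\pi/2}\,\beta_q\|F\|.$$

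iv. Appendix A applies unchanged if $|\cdot|$ is any strictly positive measure on $V$, with sums over vertices and inner products weighted accordingly. For the degree measure $\mathrm{vol}$, the computation above gives (4) with $K^2=m\tilde\lambda_{q-1}$. Hence some $q$ disjoint sets satisfy
$$\sum_{j=1}^q\frac{\mathrm{vol}(S_j)}{\mathrm{vol}(V)}\left(\frac{\partial(S_j)}{\mathrm{vol}(S_j)}\right)^2\le\frac C2\,\tilde\lambda_{q-1}.$$
The sharp bound on maximum conductance in [4] gives this with an additional factor $\log q$.

## IV. Mode-based Computation of Near-optimal Barriers

Proposition 3 does not say how to find a cheap family. On well-clustered graphs, a near-optimal barrier can be computed without finding one.

Assume $q<n$. A $q$-partition is *$\alpha$-realizable* in the sense of [1] exactly when its cost is at most $\alpha^2\lambda_q^2/2$. A graph is called $q$-partitionable there if it has such a partition with $\alpha<1$.

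Let $\breve U=[u_1\ \cdots\ u_{q-1}]$, omitting the constant mode. Consider the following semidefinite program in $\lambda\in\mathbb R$, $x\in\mathbb R^E$ and $F\in\mathbb R^{n\times(q-1)}$:
$$
\begin{aligned}
\text{minimize}\quad&\lambda\\
\text{subject to}\quad&x\ge0,\qquad \sum_ea_ex_e\le M,\qquad \breve U^{\mathsf T}F=I,\\
&\begin{pmatrix}\lambda I&F^{\mathsf T}B\\ B^{\mathsf T}F&\operatorname{diag}\big((1+x_e)/a_e\big)\end{pmatrix}\succeq0.
\end{aligned}\tag{6}
$$
The columns of $F$ are trial functions for the slow modes of $L_x$. Their components along the original slow modes are fixed. The remaining components are optimized together with the barrier.

**Proposition 4** [*Near-optimality at Every Budget*]. *For every $M\ge0$, an optimal barrier $\hat x$ of (6) satisfies*
$$T(\hat x)\ge T^*(M)-\frac1{\lambda_q}-\frac{2M}{\lambda_q^2}. \tag{7}$$
*If $G$ has an $\alpha$-realizable $q$-partition, then $T(\hat x)\ge(1-\alpha)\,T^*(M)$.*

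*Proof.* See Appendix B. ∎

The program has polynomial size. It takes neither $\alpha$ nor the partition as input.

## V. Transmission Control Using Optimal Barriers

### A. Transmission Model

As in [1], a distribution $p$ evolves by $\dot p=-L_xp$. We say that $x$ *holds* a set $S$ at time $\tau$ if, starting from the uniform probability distribution on $S$, at least $3/4$ of the mass is in $S$ at time $\tau$. Let $\tau^*(M)$ be the supremum of the times at which some barrier of budget at most $M$ holds each of $q$ disjoint nonempty sets.

### B. Optimal Containment Time

**Proposition 5.** *For every $M\ge0$,*
$$\ln(4/3)\,\frac M{\Phi_q}\le\tau^*(M)\le C\ln 2\,\frac{M+m}{\Phi_q}.$$

*Proof.* The mass retained by $S_j$ is $\bar u_j^{\mathsf T}e^{-\tau L_x}\bar u_j$. For the barrier (3) on a cheapest family, Jensen's inequality and Proposition 1 bound it below by $e^{-\tau/\gamma}$. This gives the lower bound.

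Conversely, suppose $x$ holds $S_1,\dots,S_q$ at time $\tau$. The matrix with entries $\mathbf 1_{S_i}^{\mathsf T}e^{-\tau L_x}\mathbf 1_{S_j}/|S_i|$ is nonnegative, has row sums at most $1$, and has diagonal entries at least $3/4$. It is similar to the symmetric matrix $(\bar u_i^{\mathsf T}e^{-\tau L_x}\bar u_j)$. By Gershgorin's theorem, all its eigenvalues are at least $1/2$. Courant–Fischer gives $e^{-\tau/T(x)}\ge1/2$, and Proposition 3 completes the proof. ∎

## VI. Results on Explicit Graphs

All graphs in this section have unit weights.

### A. Comparison with the Modal Barrier

On a well-clustered graph, a cluster $S_j$ contributes about $1/|S_j|$ to the value $\breve r_e$ on each outgoing edge. Its contribution in (3) is proportional to $\partial(S_j)/|S_j|$. The difference can be large even when the clusters are cliques.

**Proposition 6.** *Let $q=3$. For every integer $k\ge1$ there is a graph on $n=20k^3+10k$ vertices with an $\alpha$-realizable partition, $\alpha=\sqrt{12}\,(10k)^{-3/2}$, such that the modal barrier (2) of any budget $M\ge k^2$ satisfies*
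$$T(x)\le\frac{102}{k}\,T^*(M).$$

*Proof.* See Appendix C. ∎

On these graphs the modal barrier loses a factor of order at least $n^{1/3}$, while (6) attains a fraction $1-o(1)$ of the optimum.

### B. Families and Partitions

It is essential in Proposition 3 that vertices may be left unassigned. Let $\Phi_q^{\mathrm{part}}$ be the least cost of a partition into $q$ nonempty sets.

**Proposition 7.** *Always $\Phi_q\le\Phi_q^{\mathrm{part}}\le q\Phi_q$. For every $q\ge2$, some graph has $\Phi_q^{\mathrm{part}}\ge q\Phi_q/8$.*

*Proof.* The first inequality is immediate. For the second, take a cheapest family and add the uncovered vertices to its largest set $S_1$. The enlarged set has relative outgoing weight at most $\sum_{j\ge2}h_j\le\sqrt{(q-1)\Phi_q}$.

For the example, attach $q$ cliques of size $\ell$ to one hub vertex, each by a single edge. The cliques give $\Phi_q\le q/\ell$. A partition that splits a clique costs at least $(\ell-1)^2/(q\ell+1)$, which tends to infinity with $\ell$. In any other $q$-partition, the part containing the hub contains at most one clique. That part costs at least $(q-1)^2/(\ell+1)\ge q^2/(8\ell)$. Take $\ell$ large. ∎

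### C. A Graph without Clusters

On the square grid with $n$ vertices, the standard isoperimetric and eigenvalue estimates give $\Phi_q=\Theta(q)$ and $\lambda_{q-1}=\Theta(q/n)$. The uniform barrier $x_e=M/m$ therefore has $T(x)=\Theta((M+m)/q)$.

Thus the upper bound in (5) has the correct order on the grid for all $q$ and $M$, and the term $m$ cannot be dropped. It also follows that no barrier on the grid beats the uniform one by more than a constant factor.

## VII. Conclusion

For budgets at least the total edge weight, the best barrier is determined up to an absolute constant by the relative outgoing weights of $q$ disjoint sets. A barrier on the boundaries of those sets achieves this performance. On $q$-partitionable graphs, one semidefinite program is within a factor $1-\alpha$ of the optimum at every budget.

We have not determined the best constant in Proposition 2, and our value is too large for numerical use. We also leave open a combinatorial description of $T^*(M)$ for $M\ll m$.

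## Appendix

### A. Proof of Proposition 2

We charge a penalty for each set missing from a family, in the manner of the Lagrangian method of [10]. Optimality then gives isoperimetric inequalities (Lemma 2). Together with a packing argument (Lemma 1), these bound the total penalty (Lemma 3). Lemmas 4 and 5 show that the sets carrying most of the cost have indicators close to $\mathcal U$, up to an error $O(K^2)$. Lemma 6 uses this to bound the cost itself.

We use one geometric fact twice. Let $O_1,O_2,\dots$ be disjoint open proper subsets of $\mathbb R^k$, and put $\chi_i(z)=\operatorname{dist}(z,\mathbb R^k\setminus O_i)$. Then
$$\sum_i|\chi_i(z)-\chi_i(z')|\le\|z-z'\|. \tag{8}$$
If $z\in O_i$ and $z'\in O_j$ with $i\ne j$, the segment between them contains a point in neither set, which proves (8). Otherwise at most one term is nonzero, and each $\chi_i$ is $1$-Lipschitz.

The first lemma uses the radial geometry of spectral embeddings from [2]. The choice of radii is a Vitali-type selection, similar to that of [11].

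**Lemma 1.** *Let $H:V\to\mathbb R^k$ have orthonormal coordinate functions. There are unit vectors $y_i$ and disjointly supported functions $\psi_i:V\to[0,\infty)$ such that:*

1. $\psi_i(v)\le|\langle y_i,H(v)\rangle|$ *for all $v$;*
2. $\sum_i|\psi_i(u)-\psi_i(v)|\le\|H(u)-H(v)\|$ *for all $u,v$;*
3. $\sum_i\|\psi_i\|\ge k/130$.

*Proof.* For each $v$ with $H(v)\ne0$, place mass $\|H(v)\|^2$ at $H(v)/\|H(v)\|$. This defines a measure $\nu$ of total mass $k$ on the unit sphere. Let $\mathrm{Cap}(y,r)$ be the closed cap of angular radius $r$ about $y$. Orthonormality gives $\int\langle y,z\rangle^2d\nu(z)=1$ for every unit vector $y$. Therefore
$$\nu(\mathrm{Cap}(y,1))\le1/\cos^21<4.$$

For each atom $y$, let $r(y)$ be the largest $r\in(0,1/4]$ with $\nu(\mathrm{Cap}(y,r))\ge64r^2$. Small radii qualify because $y$ is an atom, and the supremum qualifies by monotonicity. We have
$$\nu(\mathrm{Cap}(y,4r(y)))\le1024\,r(y)^2.$$
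If $4r(y)\le1/4$, this follows from maximality. Otherwise the right side exceeds $4$, while $4r(y)\le1$.

Repeatedly choose a remaining atom $y_i$ with the largest radius $r_i=r(y_i)$, and discard the atoms in $\mathrm{Cap}(y_i,4r_i)$. These caps cover all atoms, so $k\le1024\sum_ir_i^2$. For $i<j$, the angle between $y_i$ and $y_j$ exceeds $4r_i\ge2r_i+2r_j$. Hence the open cones
$$O_i=\{z\ne0:\angle(z,y_i)<2r_i\}$$
are disjoint. Set $\psi_i=\chi_i\circ H$.

Property 1 holds because $O_i$ lies in the half-space $\langle y_i,z\rangle>0$. Property 2 is (8). If $\angle(z,y_i)\le r_i$, then $\chi_i(z)\ge\|z\|\sin r_i\ge\frac{95}{96}r_i\|z\|$. Thus $\|\psi_i\|\ge\frac{95}{96}\cdot8r_i^2$, and
$$\sum_i\|\psi_i\|\ge\frac{95}{96}\cdot\frac{k}{128}\ge\frac k{130}.\qquad∎$$

For $t>0$, define
$$D(t)=\min_{0\le N\le q}\big(\Phi_N+t(q-N)\big).$$
Call a family $S_1,\dots,S_N$ of cost $\Psi$ *$t$-optimal* if $N<q$ and $\Psi+t(q-N)=D(t)$.

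In Lemmas 2–6 we assume (4) and consider an arbitrary $t>0$ and $t$-optimal family. Put $R=V\setminus\bigcup_jS_j$ and $\mathcal W=\operatorname{span}(\bar u_1,\dots,\bar u_N)$. Let $P$ and $\Pi$ be the orthogonal projections onto $\mathcal U$ and $\mathcal W$, acting coordinatewise on vector-valued functions.

Part (b) of the next lemma is a standard uncrossing step; compare [12] and the minimum-cut improvement used in [4].

**Lemma 2.**

(a) *We have $h_j^2\le t$ for all $j$, and $\partial(A)\ge\sqrt{t|A|}$ for all $A\subseteq R$.*

(b) *For every $A\subseteq V$ and every index set $\mathcal J$,*
$$\partial\Big(A\setminus\bigcup_{j\in\mathcal J}S_j\Big)\le\partial(A)+\sum_{j\in\mathcal J}\phi_j|A\cap S_j|.$$

(c) *If $A\subseteq S_j$ and $|A|\le|S_j|/2$, the edges between $A$ and $S_j\setminus A$ have weight at least $\frac14\sqrt{t|A|}$.*

*Proof.* For (a), compare with the families obtained by deleting $S_j$ or by adding a nonempty $A$. Adding a set is allowed because $N<q$.

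Replacing $S_j$ by a nonempty subset cannot lower the cost. Therefore
$$\partial(A)\ge h_j\sqrt{|A|}\ge\phi_j|A|\qquad(A\subseteq S_j). \tag{9}$$
For arbitrary $A$, an edge-by-edge check gives
$$\partial(A\setminus S_j)+\partial(S_j\setminus A)\le\partial(A)+\partial(S_j).$$
Applying (9) to $S_j\setminus A$ yields $\partial(A\setminus S_j)\le\partial(A)+\phi_j|A\cap S_j|$. Removing the sets one at a time proves (b).

For (c), let $A$ be nonempty and $A'=S_j\setminus A$. Write the weight between them as $\varepsilon\sqrt{t|A|}$. By (9),
$$\partial(A)=\phi_j|A|+w,\qquad \partial(A')=\phi_j|A'|+w',$$
where $w,w'\ge0$ and $w+w'=2\varepsilon\sqrt{t|A|}$. Splitting $S_j$ saves a penalty of $t$, so optimality gives
$$
\begin{aligned}
t&\le h(A)^2+h(A')^2-h_j^2\\
&=2\phi_j(w+w')+\frac{w^2}{|A|}+\frac{w'^2}{|A'|}\le(2\sqrt2\,\varepsilon+4\varepsilon^2)\,t.
\end{aligned}
$$
Here we used $|A'|\ge|A|$ and $\phi_j\sqrt{|A|}\le h_j/\sqrt2\le\sqrt{t/2}$. The inequality forces $\varepsilon>1/4$. ∎

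Put $C_1=2210^2$.

**Lemma 3.** *If $H$ has $k$ orthonormal coordinate functions, all in $\mathcal W^\perp$, then*
$$k\sqrt t\le\sqrt{C_1}\,\mathrm{TV}(H). \tag{10}$$
*Consequently,*
$$t(q-N)\le C_1K^2. \tag{11}$$

*Proof.* Let $\|\cdot\|_j$ and $\mathrm{TV}_j$ denote the norm and total variation on the subgraph induced by $S_j$. By Lemma 2(c) and (1),
$$\sqrt t\,\|g\|_j\le4\,\mathrm{TV}_j(g) \tag{12}$$
whenever $g\ge0$ is nonzero on at most half of $S_j$.

Inequality (12) also holds whenever $g$ has sum zero on $S_j$. Indeed, if $c$ is a median of $g$ on $S_j$, then $\|g\|_j\le\|g-c\|_j$. Apply the first case to the positive and negative parts of $g-c$, whose total variations add to $\mathrm{TV}_j(g)$.

Take the functions $\psi_i$ of Lemma 1 and fix $j$. At most one of them is nonzero on more than half of $S_j$. For that function, use property 1 and apply (12) to $\langle y_i,H\rangle$, which has sum zero on $S_j$. This gives $\sqrt t\,\|\psi_i\|_j\le4\,\mathrm{TV}_j(H)$. By (12) and property 2, all the other functions together contribute at most the same amount. Summing over $j$,
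$$\sqrt t\sum_{i,j}\|\psi_i\|_j\le8\,\mathrm{TV}(H). \tag{13}$$

It remains to treat $R$. For any $A\subseteq V$, Lemma 2(a) and (b) give
$$\sqrt{t|A\cap R|}\le\partial(A)+\sum_j\phi_j|A\cap S_j|.$$
Integrating over the level sets of $\psi_i$ and using $\phi_j\sqrt{|S_j|}=h_j\le\sqrt t$, we obtain
$$\sqrt t\,\|\psi_i\mathbf 1_R\|\le\mathrm{TV}(\psi_i)+\sum_j\phi_j\sum_{v\in S_j}\psi_i(v)\le\mathrm{TV}(\psi_i)+\sqrt t\sum_j\|\psi_i\|_j.$$
By property 2 and (13), the sum of the right side over $i$ is at most $9\,\mathrm{TV}(H)$. Hence $\sqrt t\sum_i\|\psi_i\|\le17\,\mathrm{TV}(H)$. Property 3 gives (10), since $17\cdot130=2210$.

The space $\mathcal U\cap\mathcal W^\perp$ contains $k=q-N$ orthonormal functions. For these, (4) gives $\mathrm{TV}(H)\le K\sqrt k$, and (11) follows. ∎

**Lemma 4.** *For $0<\delta<1$,*
$$\sum_j(h_j^2-\delta t)_+\le C_1K^2\ln(1/\delta).$$

*Proof.* Delete the sets with $h_j^2>\delta t$ and evaluate the remaining family at penalty $\delta t$. This gives
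$$D(\delta t)\le\sum_j\min(h_j^2,\delta t)+\delta t(q-N)\le D(t)-\sum_j(h_j^2-\delta t)_+.$$

The function $D$ is continuous and piecewise affine. At a point $s$ of differentiability, either $D'(s)=0$, or $D'(s)=q-N'$ for an $s$-optimal family of $N'$ sets. Applying (11) to that family gives $D'(s)\le C_1K^2/s$. Integrate from $\delta t$ to $t$. ∎

Define
$$\Delta=\sum_jh_j^2\,\|(I-P)\bar u_j\|^2.$$
This is a version of the squared modal distance of [1] in which each set is weighted by its cost.

**Lemma 5.** *For $0<\eta<1$,*
$$\Delta\le2\eta\Psi+\big(\eta+C_1\ln(2C_1/\eta^2)\big)K^2.$$

*Proof.* Diagonalize the quadratic form $\|(I-\Pi)f\|^2$ on $\mathcal U$. Let $\sigma_1,\dots,\sigma_k$ be its eigenvalues exceeding $\eta$, with orthonormal eigenvectors $f_1,\dots,f_k$. Put
$$F=(f_i/\sqrt{\sigma_i})_{i=1}^k,\qquad H=F-\Pi F.$$
Then $\|F\|^2\le k/\eta$, and $H$ has orthonormal coordinates in $\mathcal W^\perp$.

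Write $\Pi F=\sum_j\bar u_jc_j$, where $c_j\in\mathbb R^k$ and $\sum_j\|c_j\|^2\le\|F\|^2$. Then
$$\mathrm{TV}(\Pi F)\le\sum_jh_j\|c_j\|\le\sqrt\Psi\,\|F\|.$$
With (4), this gives $\mathrm{TV}(H)\le(K+\sqrt\Psi)\sqrt{k/\eta}$. By (10),
$$kt\le2C_1(K^2+\Psi)/\eta. \tag{14}$$

The operators $P\Pi P$ and $\Pi P\Pi$ have the same nonzero eigenvalues, and $q-k$ of these are at least $1-\eta$. Consider the $N\times N$ matrix $Q_{ij}=\langle\bar u_i,(I-P)\bar u_j\rangle$. Its eigenvalues lie in $[0,1]$, and at most $N-(q-k)\le k$ of them exceed $\eta$. Thus $Q\preceq\eta I+Z$ for an orthogonal projection $Z$ of rank at most $k$. Since $0\le Z_{jj}\le1$ and $\sum_jZ_{jj}\le k$,
$$\Delta=\sum_jh_j^2Q_{jj}\le\eta\Psi+\delta tk+\sum_j(h_j^2-\delta t)_+$$
for every $\delta\in(0,1)$. Choose $\delta=\eta^2/(2C_1)$ and apply (14) and Lemma 4. ∎

**Lemma 6.** $\Psi\le24K\sqrt\Psi+144\Delta$.

*Proof.* If some $h_j=0$, connectedness gives $S_j=V$ and $\Psi=0$. We may therefore assume that all $h_j>0$. Put
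$$\bar F=(h_1\bar u_1,\dots,h_N\bar u_N),\qquad F=P\bar F.$$
Then $\|F-\bar F\|^2=\Delta$ and $\mathrm{TV}(F)\le K\sqrt\Psi$.

Let $p_j\in\mathbb R^N$ be $\phi_j$ times the $j$-th coordinate vector. The map $\bar F$ equals $p_j$ on $S_j$ and vanishes on $R$. The open balls $O_j$ with centers $p_j$ and radii $2\phi_j/3$ are disjoint, because $\|p_i-p_j\|\ge(\phi_i+\phi_j)/\sqrt2$. For $\theta\in[1/3,2/3]$, define the disjoint sets
$$A_j=\{v:\|F(v)-p_j\|<\theta\phi_j\}.$$
These are level sets of $\chi_j\circ F$. By (1) and (8),
$$\int_{1/3}^{2/3}\sum_j\phi_j\,\partial(A_j)\,d\theta\le\mathrm{TV}(F).$$
Fix $\theta$ such that $\sum_j\phi_j\partial(A_j)\le3K\sqrt\Psi$.

Outside $S_j$, the value of $\bar F$ is at distance at least $\phi_j$ from $p_j$. It follows that $\|F(v)-\bar F(v)\|\ge\phi_j/3$ on both parts of the symmetric difference $A_j\triangle S_j$. Each vertex belongs to at most two of these symmetric differences. Hence $\sum_j\phi_j^2|A_j\triangle S_j|\le18\Delta$, and
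$$\sum_jh_j^2\left(\frac{\partial(A_j)}{\partial(S_j)}+\frac{|A_j\triangle S_j|}{|S_j|}\right)\le3K\sqrt\Psi+18\Delta. \tag{15}$$

Call $j$ *good* if the bracket in (15) is at most $1/4$, and *bad* otherwise. Split the cost accordingly as $\Psi=\Psi_{\rm g}+\Psi_{\rm b}$. By (15), $\Psi_{\rm b}\le12K\sqrt\Psi+72\Delta$. It suffices to prove $\Psi_{\rm g}\le\Psi_{\rm b}$.

For good $j$, put
$$A_j'=A_j\setminus\bigcup_{i\text{ bad}}S_i,\qquad d_j=\frac1{\sqrt{|S_j|}}\sum_{i\text{ bad}}\phi_i|A_j\cap S_i|.$$
Since $A_j'\supseteq A_j\cap S_j$, we have $|A_j'|\ge\frac34|S_j|$. Lemma 2(b) now gives
$$\tfrac{\sqrt3}{2}\,h(A_j')\le\tfrac14h_j+d_j. \tag{16}$$
Also $\sum_{i\text{ bad}}|A_j\cap S_i|\le|S_j|/4$. By Cauchy–Schwarz and the disjointness of the $A_j$,
$$\sum_{j\text{ good}}d_j^2\le\frac14\sum_{j\text{ good}}\ \sum_{i\text{ bad}}\phi_i^2|A_j\cap S_i|\le\frac14\Psi_{\rm b}.$$

The good sets $A_j'$ and the bad sets $S_i$ form a family of $N$ sets. Optimality implies $\Psi_{\rm g}\le\sum_{j\text{ good}}h(A_j')^2$. Taking Euclidean norms over the good indices in (16), we obtain
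$$\tfrac{\sqrt3}2\sqrt{\Psi_{\rm g}}\le\tfrac14\sqrt{\Psi_{\rm g}}+\tfrac12\sqrt{\Psi_{\rm b}}.$$
Since $\frac{\sqrt3}{2}-\frac14>\frac12$, this gives $\Psi_{\rm g}\le\Psi_{\rm b}$. ∎

*Proof of Proposition 2.* Choose
$$t=\max_{0\le N<q}\frac{\Phi_q-\Phi_N}{q-N}>0.$$
Then $D(t)=\Phi_q$. A cheapest family for a maximizing $N$ is $t$-optimal, and its cost $\Psi$ satisfies
$$\Phi_q=\Psi+t(q-N). \tag{17}$$

Lemma 6 and the inequality $24K\sqrt\Psi\le\Psi/2+288K^2$ give $\Psi\le576K^2+288\Delta$. Apply Lemma 5 with $\eta=1/1152$, for which $\ln(2C_1/\eta^2)<31$. After absorbing $\Psi/2$ on the left,
$$\Psi\le(1153+576\cdot31\,C_1)K^2.$$
Together with (11) and (17), this proves $\Phi_q\le10^{11}K^2$.

For $q=2$, choose a nonzero $f\in\mathcal U$ with sum zero. For any nonempty proper subset $S$, the family $\{S,V\setminus S\}$ shows that
$$\Big\|\mathbf 1_S-\frac{|S|}{|V|}\mathbf 1\Big\|=\sqrt{\frac{|S|\,|V\setminus S|}{|V|}}\le\frac{\partial(S)}{\sqrt{\Phi_2}}.$$
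The function $f$ is the integral of the centered indicators of its level sets. Hence $\sqrt{\Phi_2}\,\|f\|\le\mathrm{TV}(f)\le K\|f\|$. ∎

### B. Proof of Proposition 4

For a barrier $x$, let $\Gamma_x=\breve U^{\mathsf T}L_x^+\breve U$, where $L_x^+$ is the pseudoinverse. This matrix is positive definite. Let $\rho(x)$ be its smallest eigenvalue.

*The program maximizes $\rho$.* By the Schur complement, the matrix constraint in (6) says $F^{\mathsf T}L_xF\preceq\lambda I$. Put $F_0=L_x^+\breve U\Gamma_x^{-1}$. Every $F$ with $\breve U^{\mathsf T}F=I$ has the form $F_0+Z$ with $\breve U^{\mathsf T}Z=0$. Since $L_xF_0=\breve U\Gamma_x^{-1}$,
$$F^{\mathsf T}L_xF=\Gamma_x^{-1}+Z^{\mathsf T}L_xZ.$$
The least feasible $\lambda$ for a fixed $x$ is therefore $1/\rho(x)$.

*Comparison of $\rho$ and $T$.* The number $T(x)$ is the $(q-1)$-th largest eigenvalue of $L_x^+$, so $\rho(x)\le T(x)$ by Courant–Fischer. Let $U_\perp=[u_q\ \cdots\ u_{n-1}]$ and $Y=(L_x^+)^{1/2}$. Since $Yu_0=0$,
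$$L_x^+=Y\breve U\breve U^{\mathsf T}Y+YU_\perp U_\perp^{\mathsf T}Y.$$
The nonzero eigenvalues of the first summand are those of $\Gamma_x$. Weyl's inequality gives
$$T(x)\le\rho(x)+\|U_\perp^{\mathsf T}L_x^+U_\perp\|_{\rm op}.$$

Let $d$ be a unit vector in the range of $U_\perp$. Thomson's principle states that $d^{\mathsf T}L_x^+d$ is the minimum of $\sum_e(1+x_e)J_e^2/a_e$ over flows with $BJ=d$. The flow $J_e=a_eb_e^{\mathsf T}L^+d$ is feasible. If $x$ has budget at most $M$, then
$$d^{\mathsf T}L_x^+d\le d^{\mathsf T}L^+d+\sum_ea_ex_e(b_e^{\mathsf T}L^+d)^2\le\frac1{\lambda_q}+\frac{2M}{\lambda_q^2}.$$
For a barrier $x^*$ attaining $T^*(M)$, we have $T(\hat x)\ge\rho(\hat x)\ge\rho(x^*)$. This proves (7).

If $G$ has an $\alpha$-realizable partition, then $2\Phi_q\le\alpha^2\lambda_q^2$. We may assume $\alpha<1$. Proposition 1 gives
$$\frac1{\lambda_q}+\frac{2M}{\lambda_q^2}\le\frac{\alpha}{\sqrt{2\Phi_q}}+\frac{\alpha^2M}{\Phi_q}\le\alpha\,T^*(M).\qquad∎$$

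### C. Proof of Proposition 6

Put $\ell=10k$ and $s=k^2\ell$. Take cliques $S_1,S_2,S_3$ of sizes $\ell,s,s$. Join $S_1$ to $S_2$ by one edge $e^*$, and join $S_2$ to $S_3$ by a matching of $k$ edges. The partition into cliques has cost
$$\frac1\ell+\frac{(k+1)^2}{s}+\frac{k^2}{s}\le\frac6\ell.$$
Comparison with the three disjoint cliques gives $\lambda_3\ge\ell$. The partition is therefore $\alpha$-realizable for $\alpha=\sqrt{12}\,\ell^{-3/2}$. Proposition 1 gives $T^*(M)\ge M\ell/6$.

Let $P$ project onto the first three modes, and let $\Pi$ project onto the span of the clique indicators. The triangle inequality gives $\|L\bar u_j\|\le\sqrt2\,h_j$. Hence $\sum_j\|(I-P)\bar u_j\|^2\le\alpha^2$, as in [1, Proposition 1]. The projections have equal rank, so $\|P-\Pi\|_{\rm op}=\|(I-P)\Pi\|_{\rm op}\le\alpha$. Since $\breve r_e=\|Pb_e\|^2$,
$$\big|\sqrt{\breve r_e}-\|\Pi b_e\|\big|\le\sqrt2\,\alpha<\frac1{2k\sqrt\ell}.$$

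Now $\|\Pi b_{e^*}\|\ge1/\sqrt\ell$, while $\|\Pi b_e\|\le\sqrt2/(k\sqrt\ell)$ for every other edge. Therefore
$$\breve r_{e^*}\ge\frac1{4\ell},\qquad \breve r_e\le\frac4{k^2\ell}\quad(e\ne e^*).$$
The modal barrier is proportional to $\breve r$ and has $x_{e^*}\le M$. For $M\ge k^2$, it follows that $1+x_e\le17M/k^2$ for all $e\ne e^*$. Thus
$$L_x\succeq\frac{k^2}{17M}L',$$
where $L'$ is the Laplacian of the graph with $e^*$ deleted.

That graph has two components. The nonzero eigenvalues on $S_1$ equal $\ell$. On $S_2\cup S_3$, split functions into parts that are even and odd under exchanging the two cliques. The nonzero eigenvalues are then seen to lie among $s$, $s+2$ and the roots of
$$z^2-(s+2)z+2k=0.$$
Both roots are at least $2k/(s+2)\ge1/(k\ell)$. Hence $\lambda_2(L')\ge1/(k\ell)$, and
$$T(x)\le\frac{17M\ell}{k}\le\frac{102}{k}\,T^*(M).\qquad∎$$
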